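# A One-Inequality Proof of the Privacy-Power Formula for Multi-User Smart Meters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who share an alternative energy source (AES) can hide part of their demand from their smart meters (SMs). The least information leakage rate attainable under an average power constraint on the AES is the *privacy-power function*. Gómez-Vilardebó and Gündüz gave a single-letter formula for it when the demands are independent and identically distributed (i.i.d.) over time. We give a simpler proof of this formula. The reduction from $n$ time slots to one is a single application of $\ln u\le u-1$ to a product of likelihood ratios. It uses no entropies, no chain rule, no conditional mutual information and no convexity of the privacy-power function. It holds for every distribution of the demand vector, with any dependence among the users. A standard compactness argument then covers policies that meet the power constraint only in the limit.

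## I. Introduction

An SM reports electricity consumption to the utility provider (UP) often enough to expose the habits of a household [2]. One remedy is to distort the reports [3]. Another is to change what is drawn from the grid, using a battery [4] or an AES [5], [6]. Gómez-Vilardebó and Gündüz [1] studied $N$ users who share an AES of limited average power. Their main theorem states that, for demands that are i.i.d. over time, the least leakage rate is the value of an optimization problem over a single time slot.

The substance of that theorem is its converse, and the proofs known to us have two stages. The first separates the time slots, bounding the total leakage from below by $\sum_t I(X(t);Y(t))$. This is usually done with the chain rule and the fact that conditioning reduces entropy. The second merges the slots again. In [1], as in the textbook rate-distortion converse [7], one shows that the single-letter function is convex and monotone, and applies Jensen's inequality. Liu [8] uses a Lagrange multiplier instead, and needs strong duality to recover the constrained formula. The shortest version we know conditions on a random time index, applies the chain rule again, and discards a nonnegative term; see, e.g., [9, eqs. (27)–(30)].

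In this paper neither stage is carried out. We take the likelihood ratio between demand and reading at a random time, and multiply this *one* function over all the slots. The product has mean one when demands and readings are made independent, so its expected logarithm is at most the total leakage. By the choice of the function, that expected logarithm is exactly $n$ times a single-letter mutual information.

The resulting inequality, Lemma 1 below, is known, and the devices we use are classical. Bounding mutual information with a trial backward channel underlies Blahut's algorithm [10] and the dual form of the rate-distortion function [11]. Comparing a joint law with the product of its averaged marginal is an idea used by Csiszár [12]. Two works are closest to ours.

- Polyanskiy and Wu [13, Theorem 5.1] obtain the first stage from a relative entropy identity. They use a different backward channel in each slot, so the second stage is still needed.
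- Schieler and Cuff [9, eqs. (38)–(49)] compute, for finite alphabets, the limiting divergence between the posterior of a code and a fixed memoryless backward channel. They prove Lemma 1 in two stages and use it to show that this limit is zero.

We run the latter calculation in the opposite direction, with the time-averaged backward channel of the policy itself. It is then exact for every $n$, and it proves the lemma. Our contribution is this shortening of the proof.

Section II gives the model, the theorem and its complete proof. Sections III and IV illustrate the argument for discrete and continuous loads, and are not needed for the proof. Section V concludes.

## II. System Model

At time $t$ the users have the input load, or demand, $X(t)\in[0,\infty)^N$. They draw the output load $Y(t)$ from the grid, and the SMs report it. We require $0\le Y(t)\le X(t)$ componentwise. The AES supplies the remaining energy $d(X(t),Y(t))$, where

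$$d(x,y)=\sum_{i=1}^N (x_i-y_i).$$

We write $X^n=(X(1),\dots,X(n))$, and similarly $Y^n$. Logarithms are natural.

The *likelihood ratio* of a pair $(U,V)$ is the density $\ell$ of its joint law with respect to the product of its marginals. By definition, $I(U;V)=\mathbb E\ln \ell(U,V)$, and $I(U;V)=\infty$ if no such density exists. The negative part of $\ln\ell(U,V)$ is always integrable, because $u\ln u\ge -1/e$.

**Definition 1.** A *policy* of length $n$ chooses each $Y(t)$ as a possibly random function of $X^t$ and $Y^{t-1}$, with $0\le Y(t)\le X(t)$. Its leakage rate and average power are

$$I_n=\frac1n I(X^n;Y^n),\qquad P_n=\frac1n\sum_{t=1}^n\mathbb E\, d(X(t),Y(t)).$$

**Definition 2.** A pair $(I,P)$ is *achievable* if some sequence of policies, of lengths $n=1,2,\dots$, has $\limsup I_n\le I$ and $\limsup P_n\le P$.

**Definition 3.** The *privacy-power function* $\mathcal I(P)$ is the infimum of all $I$ such that $(I,P)$ is achievable.

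In [1], Definition 2 is written with limits in place of upper limits. The proof below establishes the formula under either convention.

**Theorem 1** ([1, Theorem 1]). *Let the input loads be i.i.d. over time, with any distribution $\mu$ on $[0,\infty)^N$. For every $P\ge0$,*

$$\mathcal I(P)=\inf\big\{I(X;Y):\ X\sim\mu,\ \ 0\le Y\le X,\ \ \mathbb E\,d(X,Y)\le P\big\},\tag{1}$$

*where both sides may be infinite.*

We call a pair $(X,Y)$ *feasible* if it meets the constraints in (1). The converse rests on the following lemma.

**Lemma 1.** *Let $X(1),\dots,X(n)$ be i.i.d. with law $\mu$, and let $Y^n$ depend on them arbitrarily. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $(X^n,Y^n)$. Then*

$$n\,I(X(T);Y(T))\le I(X^n;Y^n).$$

*Proof.* We may assume that the right side is finite. Let $L$ be the likelihood ratio of $(X^n,Y^n)$. Let $\mathbb E_0$ refer to the *decoupled* law, under which $X^n$, $Y^n$ and $T$ keep their marginals but are independent. The true law has density $L$ with respect to the decoupled law.

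Under the decoupled law, $X(T)$ has law $\mu$ and is independent of $Y(T)$. By absolute continuity, the true pair $(X(T),Y(T))$ therefore has a likelihood ratio $r$. Like any likelihood ratio, it satisfies $\int r(x,y)\,\mu(dx)=1$ for almost every $y$. Setting $r=1$ at the exceptional $y$ makes this hold for all $y$. Put

$$R=\prod_{t=1}^n r(X(t),Y(t)).$$

Under the decoupled law and given $Y^n$, the factors are independent with mean one, so $\mathbb E_0R=1$. Under the true law, averaging over $T$ gives $\mathbb E\ln R=n\,I(X(T);Y(T))$. Hence

$$n\,I(X(T);Y(T))-I(X^n;Y^n)\;=\;\mathbb E\ln\frac RL\;\le\;\mathbb E\frac RL-1\;\le\;\mathbb E_0R-1\;=\;0.\tag{2}$$

The first inequality is $\ln u\le u-1$, and the second holds because $\mathbb E[R/L]=\mathbb E_0[R\,\mathbf 1\{L>0\}]$. All the expectations are defined, since $\ln L$ is integrable and each $\ln r(X(t),Y(t))$ has an integrable negative part. ∎

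Definition 2 lets $P_n$ exceed $P$ by a vanishing amount. To handle this, and for no other purpose, we use two standard facts about weak convergence in Euclidean space.

- **(A)** A tight sequence of laws has a weakly convergent subsequence. If $\nu_k\to\nu$ weakly and all $\nu_k$ are carried by a closed set $S$, then so is $\nu$, and $\int\varphi\,d\nu\le\liminf\int\varphi\,d\nu_k$ for every continuous $\varphi:S\to[0,\infty)$ [14].
- **(B)** If $(U_k,V_k)\to(U,V)$ in distribution, then $I(U;V)\le\liminf I(U_k;V_k)$. This is the joint weak lower semicontinuity of relative entropy [15], applied to the joint laws and the products of their marginals.

Their use here follows the usual compactness argument of rate-distortion theory; cf. [16].

*Proof of Theorem 1.* For achievability, take a feasible pair $(X,Y)$ with $I(X;Y)<\infty$, and apply the conditional law of $Y$ given $X$ independently in each slot. The pairs $(X(t),Y(t))$ are then i.i.d., so their likelihood ratios multiply. Thus $I_n=I(X;Y)$ and $P_n=\mathbb E\,d(X,Y)\le P$ for every $n$.

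For the converse, let $(I,P)$ be achievable, and let $\nu_n$ be the law of $(X(T),Y(T))$ under the $n$th policy. This law has first marginal $\mu$, is carried by the closed set $S=\{(x,y):0\le y\le x\}$, and gives $d$ the mean $P_n$. By Lemma 1, its mutual information is at most $I_n$.

It remains to let $n\to\infty$. The laws $\nu_n$ are tight, since each gives the cube $[0,M]^{2N}$ the mass $\mu([0,M]^N)$. By (A), a subsequence converges to the law of a pair $(X,Y)$ with $X\sim\mu$, $0\le Y\le X$ and $\mathbb E\,d(X,Y)\le P$. By (B), this feasible pair has $I(X;Y)\le I$. ∎

**Remark 1.** The converse in [1] treats a policy with $P_n\le P$. For such a policy $\nu_n$ is already feasible, so Lemma 1 is the whole converse, and (A) and (B) are not needed. The limiting step is required by Definition 2 whichever way Lemma 1 is proved. In the form above it includes the endpoint $P=0$.

**Remark 2.** The infimum in (1) is attained, so a memoryless policy is exactly optimal. If the infimum is finite, take a minimizing sequence of feasible pairs, use the $n$th pair memorylessly as the $n$th policy, and apply the converse. If it is infinite, take $Y=X$.

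**Remark 3.** Causality is not used in the converse, so knowing future demands does not reduce the leakage. The proof is also unchanged if the output load is confined to a prescribed closed alphabet in both Definition 1 and (1), with $\inf\emptyset=\infty$. One only intersects $S$ with that constraint.

## III. Discrete Input Loads

When the input and output alphabets are finite, the proof of Lemma 1 is a single formula. Let $w(x|y)=\Pr[X(T)=x\mid Y(T)=y]$, and let $p$ denote the probability mass function of $(X^n,Y^n)$. Then $r(x,y)=w(x|y)/\mu(x)$, the factors of $\mu$ cancel in $L/R$, and (2) becomes

$$I(X^n;Y^n)-n\,I(X(T);Y(T))=\sum_{x^n,y^n}p(x^n,y^n)\ln\frac{p(x^n|y^n)}{\prod_t w(x(t)|y(t))}\ \ge\ 0.\tag{3}$$

The sum is an average of relative entropies. It measures what the UP would lose by treating every reading separately and in the same way. It vanishes exactly when the UP's posterior is the product $\prod_t w(x(t)|y(t))$.

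This formula shows what has been saved. The two-stage proof splits the left side of (3), by chain rules, into

$$\sum_{t=1}^n I\big(X(t);X^{t-1},Y^n\,\big|\,Y(t)\big)\;+\;n\,I\big(X(T);T\,\big|\,Y(T)\big),$$

and discards the two parts in turn. Their total is already nonnegative by inspection of (3), so the split is unnecessary.

## IV. Continuous Input Loads

The proof in Section II applies as written to continuous loads, and to mixed loads such as a standby level together with a continuous range. It never requires an entropy to exist.

The calculation (2) also gives $\mathbb E\ln R\le I(X^n;Y^n)$ for any $r\ge0$ with $\int r(x,y)\,\mu(dx)\le1$ for all $y$, provided $\ln R$ is integrable. An explicit choice of $r$ recovers the reverse waterfilling formula of [1].

Let the users be independent, with exponential loads of means $\lambda_i$, and let $0<P\le\sum_i\lambda_i$. Choose $\theta>0$ so that the numbers $a_i=\min(\theta,\lambda_i)$ sum to $P$, and set

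$$r(x,y)=\prod_{i=1}^N\frac{\lambda_i}{a_i}\exp\Big(\frac{a_ix_i}{\lambda_i\theta}-\frac{x_i-y_i}{\theta}\Big)\mathbf 1\{0\le y_i\le x_i\}.$$

For $y_i\ge0$, the integral of the $i$th factor against the law of $X_i$ is $1$ if $\lambda_i>\theta$, and is $e^{y_i/\theta-y_i/\lambda_i}\le1$ otherwise. Every policy therefore satisfies

$$I_n\ \ge\ \frac1n\,\mathbb E\ln R\ =\ \sum_{i=1}^N\ln\frac{\lambda_i}{a_i}+\frac{P-P_n}{\theta}.$$

The construction of [1] attains this bound. Independently for each user, let $Y_i$ be $0$ with probability $a_i/\lambda_i$, and exponential with mean $\lambda_i$ otherwise. Let $X_i-Y_i$ be an independent exponential variable with mean $a_i$. Laplace transforms show that $X_i$ is exponential with mean $\lambda_i$. The pair $(X,Y)$ has power $P$ and likelihood ratio $r$. Thus

$$\mathcal I(P)=\sum_{i=1}^N\Big(\ln\frac{\lambda_i}{\theta}\Big)^+.$$

## V. Conclusions

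We have proved the single-letter privacy-power formula for input loads that are i.i.d. over time, with no further assumption on their distribution. The two stages of the usual converse are replaced by one comparison between the true likelihood ratio and a product of copies of the random-time likelihood ratio. Independence over time enters the converse only in showing that this product has mean one under the decoupled law. For loads with memory that step can fail, and we make no claim about them.
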